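# Degrees of Freedom of Effective Channel Gain Feedback for Rate-Splitting Multiple Access: A Sharp 5/4 Converse

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recent beamforming framework for rate-splitting multiple access (RSMA) replaces channel feedback by the effective channel gains of a few probed precoders. We ask how many degrees of freedom (DoF) these reports can support when the probing policy and the code are unrestricted. We consider i.i.d. Rayleigh fading and linearly independent probing beams, the typical case in massive multiple-input multiple-output (MIMO) systems. The conditional law of the channel is then continuous but singular, so the known converses for imperfect channel knowledge do not apply. For two users we determine the DoF region over all codes, and show that the sum capacity is $\frac54\log P+O(\sqrt{\log P\log\log P})$. For any numbers of users, antennas and probes, no code exceeds 3 DoF, and the best linear scheme has exactly $5/4$. The value $5/4$ is attained by RSMA with widely linear precoding, whereas conventional RSMA has one DoF under every learning algorithm.**

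## I. Introduction

Rate-splitting multiple access (RSMA) superimposes a common stream on private streams, and is valued for its robustness to imperfect channel state information at the transmitter (CSIT) [1]. Wang *et al.* [2] proposed to run it without explicit channel feedback. In each time slot, their base station (BS) probes a few precoding matrices. Each user reports the effective channel gain $|\mathbf h^H\mathbf p|^2$ of every probed column $\mathbf p$, and a bandit algorithm decides what to probe next.

The regret of such an algorithm is measured against the best use of the given codebook. It does not tell us what the reports themselves are worth. In the experiments of [2], each of four users reports 15 real numbers per slot to a BS with 64 antennas. How many degrees of freedom (DoF) could *any* scheme extract from this feedback?

The closest existing works fall into two categories. In the first, the channel has a density given the CSIT. Lapidoth *et al.* [3] bounded the two-user sum DoF by $4/3$ under finite conditional differential entropy. Davoodi and Jafar [4] proved that it collapses to 1 under bounded densities, for any number of users.

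In the second category, the channel lies in a known finite list [5]. Gou *et al.* [6] and Maddah-Ali [7] showed that $L$ antennas and $K$ users then generically achieve $LK/(L+K-1)$ DoF. This equals $4/3$ for $L=K=2$ and grows without bound with the system size.

Gain feedback belongs to neither category, because it leaves a continuum of candidate channels that has measure zero. Payaró *et al.* [8] studied magnitude-only CSIT for a single-user link. We know of no tight converse for the broadcast channel. Our main contributions are as follows.

- **Exact Two-User Converse**: We determine the DoF region over all codes and all probing policies. The sum DoF is $5/4$, strictly between the values for the two categories above.
- **Bounded Gain in Large Systems**: We prove that the sum DoF is at most 3, whatever the numbers of users, antennas and independent beams.
- **Exact Linear Region**: We determine the DoF region of linear schemes for every number of users. Its sum DoF is again $5/4$.

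The matching scheme combines asymmetric complex signaling [9] with the two-slot pattern used for alternating CSIT in [10]. The two-user converse builds on the collision estimates of Kaufman [11] and of [4], and on the pointwise viewpoint of Lutz and Stull [12]. Its new step is to apply these estimates in a window of signal levels, after conditioning on coarse phases. The large-system bound follows Falconer's Fourier approach to projections [13] and uses the restriction theorem for the circle [14]. The linear converse uses tangent spaces, as do studies of alignment feasibility such as [15].

Section II gives the model, Section III the scheme, and Section IV the theorems. Section V compares them with earlier results, and Section VI concludes. The converses are proved in the appendices.

*Notation*: Logarithms are to base 2, and $\bar z$ is the conjugate of $z$. Floors act on real and imaginary parts separately. Constants $C$ and those in $O(\cdot)$ depend only on $K$, $L$ and the codebook.

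## II. System Model and Problem Formulation

### A. Basic Model

A BS with $L\ge2$ antennas serves $K\ge2$ single-antenna users over $T$ slots. As in the signal model of [2], each slot is one channel use:

$$y_k(t)=\mathbf h_k^H(t)\mathbf x(t)+n_k(t).\tag{1}$$

The channels $\mathbf h_k(t)\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and noises $n_k(t)\sim\mathcal{CN}(0,1)$ are independent across users and slots. The messages $W_1,\dots,W_K$ are independent and uniform.

### B. The Channel Sensing Phase

In each slot the BS probes some matrices from a finite codebook that does not depend on the power. The choice may depend on all earlier reports and on independent randomness, but not on the messages. We call the nonzero probed columns *beams* and denote them by $\mathbf b_1(t),\mathbf b_2(t),\dots$. Write

$$\mathbf h_k^H(t)\mathbf b_l(t)=g_{k,l}(t)e^{i\theta_{k,l}(t)},\qquad g_{k,l}(t)\ge 0.\tag{2}$$

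User $k$ reports every $g_{k,l}(t)$ exactly and without delay.

**Assumption 1:** In each slot there are at least two beams, and they are linearly independent.

This holds almost surely for a Gaussian codebook when between 2 and $L$ nonzero columns are probed, as in the experiments of [2].

### C. The Data Transmission Phase

The signal $\mathbf x(t)$ may be any function of the messages and the reports received so far, subject to $\frac1T\sum_t\mathbb E\|\mathbf x(t)\|^2\le P$. Decoders know all channels and probing decisions. Two subclasses will be of interest.

*Conventional RSMA* computes a precoder $[\mathbf p_{\rm c},\mathbf p_1,\dots,\mathbf p_K]$ from the reports in each slot and earns

$$\min_k\log\Big(1+\frac{|\mathbf h_k^H\mathbf p_{\rm c}|^2}{1+\sum_j|\mathbf h_k^H\mathbf p_j|^2}\Big)+\sum_k\log\Big(1+\frac{|\mathbf h_k^H\mathbf p_k|^2}{1+\sum_{j\ne k}|\mathbf h_k^H\mathbf p_j|^2}\Big).\tag{3}$$

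This class contains the algorithm of [2].

A *linear scheme* uses the reports to choose real subspaces $\mathcal V_1,\dots,\mathcal V_K$ of $(\mathbb C^L)^T$, and sends $\sum_kv_k$ with $v_k\in\mathcal V_k$. Almost surely, the noiseless output of user $k$ must determine $v_k$. The DoF of user $k$ is $\mathbb E[\dim_{\mathbb R}\mathcal V_k]/(2T)$.

### D. Problem Formulation

A rate tuple is achievable if the error probability can be made to vanish as $T\to\infty$. Let $C_\Sigma(P)$ be the sum capacity, optimized over probing policies and codes. We seek the DoF region, that is, the closure of the set of limits $(R_k(P)/\log P)_k$ of achievable tuples as $P\to\infty$. The answers involve the polytope

$$\mathcal D_K=\Big\{\mathbf d\ge\mathbf 0:\ \sum_jd_j\le\frac54,\quad d_k+\sum_jd_j\le2\ \text{ for all }k\Big\}.\tag{4}$$

## III. Algorithm Design

### A. Alignment without Phases

Fix two probed beams. For $s\in\mathbb C$, define

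$$\mathbf v_k(s)=\frac{g_{k,2}\,s\,\mathbf b_1+g_{k,1}\,\bar s\,\mathbf b_2}{(g_{k,1}^2+g_{k,2}^2)^{1/2}}.\tag{5}$$

Let $\phi_k^\pm=(\theta_{k,1}\pm\theta_{k,2})/2$. Then $\mathbf h_k^H\mathbf v_k(s)$ is a positive multiple of $e^{i\phi_k^+}\operatorname{Re}(e^{i\phi_k^-}s)$. A complex symbol thus occupies only one real dimension at user $k$.

### B. A Two-Slot Scheme

**Algorithm 1** Widely Linear RSMA for Users 1 and 2

*Input:* a real common stream $s_{\rm c}$ and complex private streams $s_1,s_2$. Each uses a Gaussian codebook of power $\alpha P$, for a small constant $\alpha>0$.

1. Probe the same beams in every slot.
2. In the first slot of each pair, send $s_{\rm c}\mathbf b_1+\mathbf v_1(s_2)$.
3. In the second slot, send $s_{\rm c}\mathbf b_1+\mathbf v_2(s_1)$, with the same $s_{\rm c}$.
4. User $k$ decodes the common stream from $\operatorname{Im}(e^{-i\phi_k^+}y_k)$ in the slots that use $\mathbf v_k$.
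5. User $k$ cancels the common stream in the other slots and decodes $s_k$.

Step 4 sees an interference-free real channel with gain $g_{k,1}\sin\phi_k^-$. Step 5 sees a real $2\times2$ channel whose determinant, for user 1, is

$$\frac{g_{2,2}^2g_{1,1}^2-g_{2,1}^2g_{1,2}^2}{g_{2,1}^2+g_{2,2}^2}.$$

A nonzero polynomial in Gaussian variables has an integrable log-modulus, and $|\sin\phi_k^-|\ge\frac12|\sin(\theta_{k,1}-\theta_{k,2})|$. So both the gain and the determinant have integrable log-moduli. Per pair of slots, the common stream therefore carries $\frac12\log P-O(1)$ bits, and each private stream carries $\log P-O(1)$ bits.

Assigning the common stream to user 1 gives the DoF pair $(3/4,1/2)$. The vertices of $\mathcal D_K$ are $\mathbf 0$, the unit vectors $\mathbf e_k$, and the points $\frac34\mathbf e_j+\frac12\mathbf e_k$ with $j\ne k$. Time sharing thus achieves all of $\mathcal D_K$ with linear schemes.

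## IV. Performance Analysis

Assumption 1 is in force throughout.

### A. Conventional RSMA

**Proposition 1:** Under any probing policy and precoding rule, the expected time average of (3) is at most $\log P+O(1)$.

### B. Two Users

**Theorem 1:** Let $K=2$ and $P\ge16$. Every achievable rate pair satisfies

$$R_1+R_2\le\tfrac54\log P+\delta,\qquad R_1+R_2+\max\{R_1,R_2\}\le2\log P+\delta,$$

where $\delta=O(\sqrt{\log P\log\log P})$. Hence the DoF region is $\mathcal D_2$, and

$$\tfrac54\log P-O(1)\le C_\Sigma(P)\le\tfrac54\log P+\delta.$$

**Remark 1:** Algorithm 1 is therefore DoF-optimal among all codes, including lattice and dirty-paper codes. Two beams already give the whole region. Further independent beams, further antennas and adaptive probing do not enlarge it.

### C. Any Number of Users

**Theorem 2:** For all $K$ and $L$, and $P\ge 16$,

$$C_\Sigma(P)\le3\log P+O(\log\log P).$$

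**Theorem 3:** For all $K,L\ge2$, the DoF region of linear schemes is $\mathcal D_K$.

**Remark 2:** All three converses hold even if the BS knows in advance the gains along a full basis of $\mathbb C^L$, for every user and slot. For $K\ge3$, we do not know whether nonlinear codes can exceed $5/4$.

**Remark 3:** Assumption 1 cannot be dropped. The dependent beams $\mathbf e_1,\mathbf e_2,\mathbf e_1+\mathbf e_2,\mathbf e_1+i\mathbf e_2$ reveal the ratio of two channel coefficients, and zero-forcing then gives 2 DoF. The proofs also need fresh phases in every channel use. They should not be extrapolated to longer coherence times, which can change the DoF [16].

## V. Comparison with Baselines

The results are high-power limits, so we compare sum DoF values instead of simulating.

| CSIT and scheme | $K=L=2$ | General $K,L\ge 2$ |
|---|---|---|
| Bounded conditional density, all codes [4] | $1$ | $1$ |
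| Gain feedback, conventional RSMA | $1$ | $1$ |
| Gain feedback, linear schemes | $5/4$ | $5/4$ |
| Gain feedback, all codes | $5/4$ | between $5/4$ and $3$ |
| Generic finite list of channels [5]–[7] | $4/3$ | at least $LK/(L+K-1)$ |

## VI. Conclusion

We determined what effective channel gain feedback on independent beams can deliver. It yields exactly $5/4$ DoF for two users, exactly $5/4$ for linear schemes with any number of users, and never more than 3. A large multiplexing gain in this model therefore requires linearly dependent beams, which reveal relative phases. The exact value for nonlinear codes with three or more users remains open.

## Appendix A: Reduction to Fixed Gains

Complete the beams of each slot to a basis by a fixed rule, and extend (2) to all $l\le L$. From now on, $x_t\in\mathbb C^L$ is the coordinate vector of $\mathbf x(t)$ in this basis. Only finitely many bases occur, so the power changes by at most a constant factor. The noiseless output of user $k$ is

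$$H_{k,t}x_t=\sum_{l=1}^Lg_{k,l}(t)e^{i\theta_{k,l}(t)}x_{t,l}.$$

Let $G$ consist of all the gains and all randomness used by the BS. Given $G$, the codeword $x$ is a function of $W=(W_1,\dots,W_K)$.

Each basis is determined by earlier gains and this randomness. So, given $G$, the phase vectors $(\theta_{k,l}(t))_l$ are independent across $(k,t)$ and independent of $W$. By the form of the Gaussian density, each has a density between $e^{-C\sum_lg_{k,l}(t)^2}$ and $e^{C\sum_lg_{k,l}(t)^2}$ relative to the uniform law.

Let $\Lambda_t\ge2$ be the least common upper bound on the gains of slot $t$, these densities, and the reciprocals of both. Then $\mathbb E\log\Lambda_t=O(1)$.

The part of a circle inside a disc of radius $\epsilon$ has length at most $2\pi\epsilon$. Hence, for $\Delta\in\mathbb C^L$ and with all other phases fixed,

$$\operatorname{Leb}\{\theta_{k,l}(t):|H_{k,t}\Delta|\le\epsilon\}\le2\pi\Lambda_t\epsilon/|\Delta_l|.\tag{6}$$

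**Proof of Proposition 1.** Condition on $G$ and fix a slot. Let user $j$ have the private precoder $p_j$ of largest norm. The common rate and the private rate of user $j$ sum to at most $\log(1+C\Lambda_t^2P_t)$, where $P_t$ is the power used in the slot.

If $p_j=0$, all private rates vanish. Otherwise, the private rate of user $k\ne j$ is at most $\log(1+C\Lambda_t^2\|p_j\|^2/|H_{k,t}p_j|^2)$. By (6), its conditional mean is $O(\log\Lambda_t)$. Averaging and applying Jensen's inequality completes the proof. ∎

For Theorems 1 and 2, take codes with vanishing error probability. By Markov's inequality, we can fix a value of $G$ for each $T$ such that

$$\sum_t\log\Lambda_t=O(T),\qquad\mathbb E\|x\|^2=O(TP),\tag{7}$$

and the conditional error probability still vanishes. We take $T$ large.

Put $m=\lceil\frac12\log P\rceil$. A *profile* is a vector $\sigma\in\{0,\dots,m\}^T$, and $|\sigma|=\sum_t\sigma_t$. The symbols $\le$, $\wedge$ (minimum) and $\vee$ (maximum) act entrywise, and $0$ and $m$ also denote constant profiles. Define the quantized inputs and outputs

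$$X^\sigma=\big(\lfloor x_t/2^{\sigma_t}\rfloor\big)_t,\qquad Y_k^\sigma=\big(\lfloor H_{k,t}x_t/2^{\sigma_t}\rfloor\big)_t.$$

A smaller profile gives a finer quantization, which determines every coarser one.

## Appendix B: Proof of Theorem 1

Achievability was shown in Section III. For the converse, we show that each user can essentially recover the input down to some profile. Below that profile, at least half of what it receives is useless to it.

### A. A Typical Outcome

Let $\Theta$ denote all phases. For functions $A,B$ of $(W,\Theta)$, let $\imath(A|B)$ be $-\log\Pr(A=a\mid B=b,\Theta)$, evaluated at the realized values $a,b$. It is nonnegative and obeys the chain rule exactly. Direct summation gives

$$\mathbb E\,2^{\imath(A|B,B')-\imath(A|B)}\le1,\qquad\mathbb E\,2^{\imath(A|B)}\le M,\tag{8}$$

where the second bound holds if $(B,\Theta)$ confines $A$ to $M$ values.

By (7), the entropy of $X^m$ is $O(T)$. Also, $Y_k^0$ is within $\sqrt2$ of the noiseless output in each slot, so $I(W_k;y_k|Y_k^0,\Theta)\le T\log3$. With Fano's inequality, this gives $\mathbb E\,\imath(W_k|Y_k^0)=O(T)$.

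Write $a\lesssim b$ for $a\le b+CT\log m$. Each use below of (8), (11) and (12) is indexed by a user and at most three profiles, so there are $O((m+1)^{3T})$ instances.

By Markov's inequality and a union bound, there is one outcome $(W,\Theta)$ with two properties. First, each of these random variables is at most $2^{CT\log m}$ times the stated bound on its mean. Second,

$$\imath(X^m)\lesssim0,\qquad\imath(W_k|Y_k^0)\lesssim0\quad(k=1,2).\tag{9}$$

All relations $\lesssim$ refer to this outcome. In particular, (8) becomes $\imath(A|B,B')\lesssim\imath(A|B)$ and $\imath(A|B)\lesssim\log M$.

### B. Two Lemmas

Fix a user $k$, and write $Y^\sigma$ and $H_t$ for $Y_k^\sigma$ and $H_{k,t}$.

**Lemma 1:** For all profiles $\rho\le\sigma$, there is a profile $\sigma'\le\sigma$ with

$$\imath(X^{\sigma'}|Y^0,W_k,X^\sigma)\lesssim0,\qquad\imath(Y^0|Y^\rho,W_k,X^\sigma)\gtrsim|\rho|-|\sigma|+|\sigma'|.\tag{10}$$

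*Proof.* In slot $t$, cut the circle into $2^{\sigma_t-\rho_t}$ equal arcs. Round each phase of user $k$ to the start of its arc. Let $\hat\Theta$ consist of these rounded phases and the other user's exact phases, and let $\hat H_t$ be the rounded channel. Put

$$\hat x_t=2^{\sigma_t}X_t^\sigma,\qquad V_t=\lfloor\hat H_t(x_t-\hat x_t)/2^{\rho_t}\rfloor,\qquad Z=(W_k,X^\sigma,V,\hat\Theta).$$

We have $|(H_t-\hat H_t)(x_t-\hat x_t)|\le C\Lambda_t2^{\rho_t}$. So, given $(X^\sigma,\Theta)$, each of $V$ and $Y^\rho$ confines the other to $2^{O(T)}$ values.

The variable $Z$ is a function of $(W,\hat\Theta)$. Hence $W$ and $\Theta$ are independent given $Z$, and the law of $\Theta$ given $Z$ is its law given $\hat\Theta$.

Draw $W'$ from the law of $W$ given $Z$, conditionally independently of $(W,\Theta)$. Let $x'$ be its codeword, and let $Y'=(\lfloor H_tx'_t\rfloor)_t$. The *distance profile* of the pair has as its $t$-th entry the least integer $\sigma'_t\ge0$ such that all real coordinates of $x_t-x'_t$ have modulus at most $2^{\sigma'_t}$. Both codewords have the same $X^\sigma$, so $\sigma'\le\sigma$.

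Given $(W,W',Z)$, the events $Y'_t=Y_t^0$ are independent over $t$. Each has probability at most

$$C\Lambda_t^3\,2^{\sigma_t-\rho_t-\sigma'_t}.$$

This is trivial if $\sigma'_t=0$. Otherwise, some coordinate of $x_t-x'_t$ has modulus above $2^{\sigma'_t-1}$. The corresponding phase has conditional density at most $\Lambda_t^22^{\sigma_t-\rho_t}$, and (6) applies with $\epsilon=\sqrt2$.

Let $\pi_{\sigma'}$ be the probability, given $(W,\Theta)$, that $Y'=Y^0$ and the distance profile is $\sigma'$. Then $\sum_{\sigma'}\pi_{\sigma'}=2^{-\imath(Y^0|Z)}$, and

$$\mathbb E\,\pi_{\sigma'}\le2^{|\sigma|-|\rho|-|\sigma'|+O(T)}.\tag{11}$$

Next, let $\nu$ be the law of $X^{\sigma'}$ given $(Y^0,Z,\Theta)$. The quantity $\pi_{\sigma'}2^{\imath(Y^0|Z)}$ is at most the $\nu$-mass of the $3^{2LT}$ cells equal or adjacent to $X^{\sigma'}$. Dividing by $\nu(X^{\sigma'})$ and averaging gives

$$\mathbb E\big[\pi_{\sigma'}2^{\imath(Y^0|Z)+\imath(X^{\sigma'}|Y^0,Z)}\big]\le3^{2LT}.\tag{12}$$

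At the typical outcome, choose $\sigma'$ to maximize $\pi_{\sigma'}$. Then $\log\pi_{\sigma'}\gtrsim-\imath(Y^0|Z)$, so (11) and (12) yield

$$\imath(Y^0|Z)\gtrsim|\rho|-|\sigma|+|\sigma'|,\qquad\imath(X^{\sigma'}|Y^0,Z)\lesssim0.$$

It remains to exchange $V$ and $Y^\rho$:

$$\begin{aligned}
\imath(X^{\sigma'}|Y^0,W_k,X^\sigma)&\le\imath(V|Y^0,W_k,X^\sigma)+\imath(X^{\sigma'}|Y^0,Z)\lesssim0,\\
\imath(Y^0|Y^\rho,W_k,X^\sigma)&\gtrsim\imath(Y^0|Y^\rho,Z)=\imath(Y^0|Z)-\imath(Y^\rho|Z)\gtrsim\imath(Y^0|Z).
\end{aligned}$$

This proves (10). ∎

**Lemma 2:** There is a profile $\sigma^k$ such that, for every profile $u$,

$$\imath(W_k,X^{\sigma^k}|X^u)\le2|u|-|u\wedge\sigma^k|+O(T\sqrt{m\log m}).\tag{13}$$

*Proof.* Put $\lambda=\sqrt{(\log m)/m}$. Let $\sigma=\sigma^k$ minimize $\imath(X^\sigma|Y^0,W_k)+\lambda|\sigma|$. Comparing with the profile $m$ and using (9) gives

$$\imath(W_k,X^\sigma|Y^0)\lesssim\lambda Tm.\tag{14}$$

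For $\sigma'\le\sigma$, minimality and the chain rule give

$$\imath(X^{\sigma'}|Y^0,W_k,X^\sigma)\ge\lambda(|\sigma|-|\sigma'|).$$

Apply Lemma 1 with $\rho=u\wedge\sigma$. Its first conclusion forces $|\sigma|-|\sigma'|=O(\lambda^{-1}T\log m)$. Its second conclusion then reads

$$\imath(Y^0|Y^\rho,W_k,X^\sigma)\ge|u\wedge\sigma|-O(T\sqrt{m\log m}).\tag{15}$$

The pair $(X^u,\Theta)$ confines $Y^u$ to $2^{O(T)}$ values. Together with the chain rule and $\rho\le u$, this gives

$$\begin{aligned}
\imath(W_k,X^\sigma|X^u)&\lesssim\imath(W_k,X^\sigma|Y^u)\\
&\le\imath(Y^0|Y^u)+\imath(W_k,X^\sigma|Y^0)-\imath(Y^0|Y^\rho,W_k,X^\sigma).
\end{aligned}$$

Finally, $Y^u$ confines $Y^0$ to $4^{|u|}$ values, so $\imath(Y^0|Y^u)\lesssim2|u|$. Substituting (14) and (15) proves (13). ∎

### C. The Rate Bounds

We omit terms of order $T\sqrt{m\log m}$. By (9) and Lemma 2 with $u=m$,

$$TR_1\le\imath(W_1,X^{\sigma^1})\le2Tm-|\sigma^1|.\tag{16}$$

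Applying Lemma 2 to user 2 with $u=\sigma^1$ gives

$$T(R_1+R_2)\le\imath(W_1,X^{\sigma^1})+\imath(W_2|X^{\sigma^1})\le2Tm+|\sigma^1|-|\sigma^1\wedge\sigma^2|.\tag{17}$$

Adding (16) and (17) gives $2R_1+R_2\le4m$. The same holds with the users exchanged.

Now average (17) with its counterpart for the exchanged users. Since

$$|\sigma^1|+|\sigma^2|-2|\sigma^1\wedge\sigma^2|=\sum_t|\sigma_t^1-\sigma_t^2|\le Tm,$$

we obtain $R_1+R_2\le\frac52m$. As $m=\lceil\frac12\log P\rceil$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

We use the restriction theorem for the circle at the Stein–Tomas exponent [14]:

$$\|\hat F\|_{L^2(S^1)}\le C\|F\|_{L^{6/5}(\mathbb R^2)}.$$

Since $6/5\le2$, Minkowski's inequality lets us apply it one variable at a time. This gives $\|\hat F\|_{L^2((S^1)^D)}\le C^D\|F\|_{L^{6/5}(\mathbb C^D)}$.

**Lemma 3:** Let $z_1,\dots,z_M\in\mathbb C^D$, with at most $\nu$ of them in any unit cube. For uniform independent phases,

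$$\mathbb E\Big|\sum_{a=1}^M\exp\Big(i\operatorname{Re}\sum_{l=1}^De^{i\theta_l}z_{a,l}\Big)\Big|^2\le C^D\nu^{1/3}M^{5/3}.$$

*Proof.* Let $F$ be the sum of the indicators of the unit polydiscs centered at the $z_a$. The Fourier transform of the unit disc is a positive constant on $S^1$. The left side is therefore at most $C^D\|F\|_{6/5}^2\le C^D\|F\|_\infty^{1/3}\|F\|_1^{5/3}$. Moreover, $\|F\|_\infty\le3^{2D}\nu$ and $\|F\|_1=\pi^DM$. ∎

**Decomposing the noise.** Let $\mu$ be the uniform density on the unit disc. Fix a real, smooth, compactly supported $\eta$ on $\mathbb C$ with integral 1 and vanishing moments of orders $1,\dots,L$.

Put $\eta_j(y)=4^{-j}\eta(2^{-j}y)$ for $1\le j\le m$. Let $\eta_0$ be the Dirac mass and $\eta_{m+1}=0$. The functions $\psi_j=\mu*(\eta_j-\eta_{j+1})$, for $0\le j\le m$, sum to $\mu$.

Each $\psi_j$ is supported in a disc of radius $C2^j$ and has $\|\psi_j\|_2^2\le C4^{-j}$. For $j<m$, the vanishing moments give $|\hat\psi_j(\xi)|\le C(2^j|\xi|)^L$. Hence

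$$\int|\hat\psi_j(\xi)|^2\Big(1+\frac1{2^j|\xi|}\Big)^{2L/3}d\xi\le C4^{-j}\qquad(j<m).\tag{18}$$

For a profile $\sigma$, write $\psi_\sigma=\bigotimes_t\psi_{\sigma_t}$.

**Assigning profiles.** Let $x(w)$ be the codeword of the message tuple $w$. At least half of all tuples have $\|x(w)\|^2\le CTP$ and are decoded correctly by each user with probability at least $1/2$. Call these tuples good.

Let $\gamma$ and $\gamma'$ be the densities of $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,2)$. Then $\gamma\le2e\,(\gamma'*\mu)$ pointwise. Let $F_{k,j}(\Theta,\cdot)$ be the indicator of user $k$'s decoding region for message $j$, convolved with $\gamma'^{\otimes T}$. These functions are nonnegative and sum to 1 over $j$.

Since $\sum_\sigma\psi_\sigma=\mu^{\otimes T}$, each good $w$ and each user $k$ have a profile $\sigma^k$ with

$$\mathbb E\int F_{k,w_k}(\Theta,y)\,\psi_{\sigma^k}\big(y-H_kx(w)\big)\,dy\ge\beta,\qquad\beta=\tfrac12\big(2e(m+1)\big)^{-T}.\tag{19}$$

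Here $H_k$ applies $H_{k,t}$ in each slot. The good tuples give only $2^{O(T)}$ values of $X^m$. So some set $\mathcal A_0$ of good tuples has a common $X^m$, common profiles $\sigma^1,\dots,\sigma^K$, and size

$$\log|\mathcal A_0|\ge T\sum_kR_k-O(T\log m).\tag{20}$$

**Lemma 4:** Suppose $X^u$ is constant on a nonempty set $\mathcal A\subseteq\mathcal A_0$. Then there is $\mathcal A'\subseteq\mathcal A$ on which $w_k$ and $X^{u\wedge\sigma^k}$ are constant, with

$$\log|\mathcal A'|\ge\log|\mathcal A|-6\big(|u|-|u\wedge\sigma^k|\big)-O(T\log m).$$

*Proof.* Write $\sigma=\sigma^k$. Let $\nu$ be the largest number of tuples in $\mathcal A$ that share $(w_k,X^\sigma)$. Put

$$\mathcal A^{(j)}=\{w\in\mathcal A:w_k=j\},\qquad\Phi_j(\Theta,y)=\sum_{w\in\mathcal A^{(j)}}\psi_\sigma\big(y-H_kx(w)\big).$$

For each $\Theta$, all the $\Phi_j$ are supported in one set of volume $2^{O(T)}4^{|u\vee\sigma|}$. Sum (19) over $\mathcal A$, and apply Cauchy–Schwarz with $\sum_jF_{k,j}^2\le1$:

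$$\beta^2|\mathcal A|^2\le2^{O(T)}4^{|u\vee\sigma|}\sum_j\mathbb E\int|\Phi_j|^2dy.\tag{21}$$

By (7), we may take the phases to be uniform at the cost of a factor $2^{O(T)}$. We then apply Plancherel's theorem in $y$. At frequency $\xi\in\mathbb C^T$, this produces $|\hat\psi_\sigma(\xi)|^2$ times the mean in Lemma 3 for the points

$$\big(-\bar\xi_t\,g_{k,l}(t)\,x_{t,l}(w)\big)_{t,l},\qquad w\in\mathcal A^{(j)}.$$

A unit cube contains at most

$$\nu\prod_{t:\,\sigma_t<m}\Big[C\Lambda_t\Big(1+\frac1{2^{\sigma_t}|\xi_t|}\Big)\Big]^{2L}$$

of these points. Slots with $\sigma_t=m$ contribute no factor, because $X^m$ is constant. Lemma 3 and (18) now give

$$\mathbb E\int|\Phi_j|^2dy\le2^{O(T)}4^{-|\sigma|}\nu^{1/3}|\mathcal A^{(j)}|^{5/3}.$$

Substitute this into (21). Using $\sum_j|\mathcal A^{(j)}|^{5/3}\le|\mathcal A|^{5/3}$ and $|u\vee\sigma|-|\sigma|=|u|-|u\wedge\sigma|$, we get

$$(|\mathcal A|/\nu)^{1/3}\le2^{O(T)}\beta^{-2}4^{|u|-|u\wedge\sigma|}.$$

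Take $\mathcal A'$ to be a class of size $\nu$. ∎

Start from $\mathcal A_0$ and $u=m$. Apply Lemma 4 for $k=1,\dots,K$, each time replacing $u$ by $u\wedge\sigma^k$. The losses telescope to at most $6Tm+O(T\log m)$. The final set has one element, since all $K$ messages are constant on it. By (20), $\sum_kR_k\le6m+O(\log m)$, which proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

Only the converse remains. All subspaces and dimensions here are real unless stated otherwise, and $\langle c,y\rangle=\operatorname{Re}(c^Hy)$.

Fix the gains. Almost surely, no two users have the same ratio $g_{k,l}(t)/g_{k,l'}(t)$ for any $t$ and $l\ne l'$. Decodability makes the sum $\mathcal V=\sum_k\mathcal V_k$ direct. We must show that $\dim\mathcal V\le5T/2$ and $\dim\mathcal V_k+\dim\mathcal V\le4T$.

### A. Aligned Planes

Fix a user $k$ and drop its index. Let $\theta_t$ be its phase vector in slot $t$. An *aligned plane* of this user in that slot is a set

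$$\{(s/g_l)\mathbf e_l+(\omega\bar s/g_{l'})\mathbf e_{l'}:s\in\mathbb C\},\qquad l\ne l',\quad|\omega|=1.$$

The map $H_t$ has rank one on such a plane. Distinct aligned planes of one user meet only in 0. By the ratio condition, so do aligned planes of different users.

**Lemma 5:** Let $\Pi\subseteq\mathbb C^L$ have dimension at least 2. If $\dim H_t\Pi\le1$ for an open set of $\theta_t$, then $\Pi$ is an aligned plane.

*Proof.* Rescale so that all gains are 1, and take independent $x,x'\in\Pi$. The trigonometric polynomial $\operatorname{Im}(\overline{H_tx}\,H_tx')$ vanishes identically. So the Hermitian matrix $A=(x'x^H-xx'^H)/(2i)$ is diagonal with zero trace.

If $x'=\zeta x$ with $\zeta$ nonreal, the trace would be nonzero. Hence $A$ has rank two, and its complex column space is spanned by $x,x'$. It follows that both vectors are supported on two coordinates $l,l'$, and that $A_{ll}=\operatorname{Im}(x'_l\bar x_l)\ne0$.

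The equation $A_{ll'}=0$ gives $x_{l'}=\omega\bar x_l$ and $x'_{l'}=\omega\bar x'_l$ with a common $\omega$. The zero trace gives $|\omega|=1$. Thus every plane in $\Pi$ is aligned. Distinct aligned planes meet only in 0, so $\dim\Pi=2$. ∎

### B. The Structure Seen by One User

Let $\mathcal U=\sum_{j\ne k}\mathcal V_j$ and $\mathcal C(\theta)=(H\mathcal U)^\perp\subseteq\mathbb C^T$. Ranks of analytic matrices are constant on an open set of full measure. We therefore work in a small box of phases on which all the finitely many dimensions below are constant. There, decodability says that

$$x\in\mathcal V\ \text{ and }\ Hx\perp\mathcal C\quad\Longrightarrow\quad x\in\mathcal U.\tag{22}$$

The user *hears* slot $t$ if the projection $\mathcal C_t$ of $\mathcal C$ to that slot is nonzero. In this subsection only heard slots are considered. Define

$$\mathcal N=\{x\in\mathcal U:H_tx_t=0\text{ for all }t\},\qquad\Pi_t=\{x_t:x\in\mathcal U,\ H_rx_r=0\text{ for all }r\ne t\}.$$

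The space $\Pi_t$ does not depend on $\theta_t$, and $H_t\Pi_t\perp\mathcal C_t$. The projection of $\mathcal N$ to slot $t$ is $\mathcal N_t=\Pi_t\cap\ker H_t$. By Lemma 5, there are two cases.

- Slot $t$ is *plain*: $\dim\Pi_t\le1$. Then $\mathcal N_t=0$ for generic $\theta_t$, and hence throughout the box.
- Slot $t$ is *aligned*: $\Pi_t$ is an aligned plane. Then $\mathcal N_t$ and $\mathcal C_t$ are lines.

Put two aligned slots $r,t$ in the same *class* if the maps $x\mapsto x_r$ and $x\mapsto x_t$ have the same kernel on $\mathcal N$. An aligned slot is *single* if it is alone in its class, and *linked* otherwise.

The projection $\mathcal N_\Gamma$ to a class $\Gamma$ is a line. It does not depend on $\theta_r$ for an aligned slot $r\notin\Gamma$. Indeed, some $x\in\mathcal N$ has $x_r=0$ and $x_\Gamma\ne0$, and this $x$ stays in $\mathcal N$ when $\theta_r$ varies.

After shrinking the box, choose smooth $\kappa(\theta)\in\mathcal N$ and $c(\theta)\in\mathcal C$ that are nonzero in every aligned slot. Put $f_t=\langle c_t,H_t\,\cdot\,\rangle$. For each aligned $t$, let $\partial_t$ be the derivative along a generic fixed direction in $\theta_t$, and put $f'_t=\partial_tf_t$.

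**Lemma 6:** Let $x\in\mathcal V$ satisfy $H_tx_t=0$ in plain slots and $f_t(x_t)=0$ in aligned slots. Then $x\in\mathcal U$, and $x_t=0$ in plain slots. In aligned slots, $H_tx_t=-a_t(\partial_tH_t)\kappa_t$ for unique reals $a_t$. On each class $\Gamma$,

$$x_\Gamma\in\mathbb R\kappa_\Gamma+\sum_{t\in\Gamma}a_t\,\partial_t\kappa_\Gamma,\qquad\sum_{t\in\Gamma}a_tf'_t(x_t)=0.\tag{23}$$

In particular, $x_t\in\Pi_t$ in single slots.

*Proof.* By (22), $x\in\mathcal U$. Differentiating $H\kappa=0$ shows that $\partial_t\kappa\in\mathcal U$ has output only in slot $t$, equal to $-(\partial_tH_t)\kappa_t$. This output is nonzero for a generic direction, so it spans $\mathcal C_t^\perp$. Hence the $a_t$ exist, and $x-\sum_ta_t\partial_t\kappa\in\mathcal N$.

In plain slots $\kappa$ vanishes identically, so $x$ vanishes there. For aligned $r\notin\Gamma$, we have $\partial_r\kappa_\Gamma\in\mathbb R\kappa_\Gamma$, because $\mathcal N_\Gamma$ does not depend on $\theta_r$. This proves the first part of (23).

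Since $\Pi_t$ does not depend on $\theta_t$, it contains both $\kappa_t$ and $\partial_t\kappa_t$, and both $f_t$ and $f'_t$ vanish on it. This gives the claim for single slots.

For fixed $z\in\mathcal U$, the identity $\sum_qf_q(z_q)=0$ holds for all $\theta$. Apply $\partial_r\partial_t$ with $r\ne t$, and then set $z=\kappa(\theta)$. The terms with $q\notin\{r,t\}$ vanish because $H_q\kappa_q=0$. What remains is

$$(\partial_rf'_t)(\kappa_t)+(\partial_tf'_r)(\kappa_r)=0.$$

Differentiating $f'_t(\kappa_t)=0$ gives $(\partial_rf'_t)(\kappa_t)=-f'_t(\partial_r\kappa_t)$. The matrix $\big(f'_t(\partial_r\kappa_t)\big)_{t,r}$ is therefore skew-symmetric, with zero diagonal. So

$$\sum_{t\in\Gamma}a_tf'_t(x_t)=\sum_{t,r\in\Gamma}a_ta_rf'_t(\partial_r\kappa_t)=0.\qquad∎$$

**Lemma 7:** Let $t$ be an aligned slot, and let $E$ be an aligned plane of another user in that slot. For an open dense set of $\theta$ and a generic direction, $E\cap\ker f_t$ is a line $\mathbb Rv_t$ with $H_tv_t\ne0$ and $f'_t(v_t)\ne0$.

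*Proof.* By Lemma 5, $H_t$ is generically invertible on $E$. This gives the line and $H_tv_t\ne0$.

Suppose that $f'_t(v_t)=0$ for all directions on an open set of $\theta$. Differentiating $f_t(v_t)=0$ shows that $\partial_tv_t\in\mathbb Rv_t$, so the line is locally constant in $\theta_t$. Then $f_t$ vanishes on the fixed three-dimensional space $\Pi_t+\mathbb Rv_t$ for an open set of $\theta_t$. This contradicts Lemma 5. ∎

### C. Counting Constraints

We process the users in some order. For each, we impose on $\mathcal V$ linear constraints that include the hypotheses of Lemma 6. The surviving subspace ends up inside every user's $\mathcal U$, so it is 0. Hence $\dim\mathcal V$ is at most the number of constraints.

Each slot is in one of three states. Initially it is *free*. It is *planar* once $x_t$ has been confined to an aligned plane of an earlier user. It is *closed* once $x_t=0$, after which it needs no constraints.

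For the current user, choose phases and directions as in Lemma 7 for all its aligned slots that are planar. Then proceed as follows.

*Plain slots.* Impose $H_tx_t=0$. This costs 2 and closes the slot.

*Single slots.* Impose $f_t(x_t)=0$, at cost 1. A free slot becomes planar. A planar slot closes, because aligned planes of different users meet only in 0.

*Linked slots.* Consider a class $\Gamma$ with $q$ free slots and $p$ planar slots. Impose $H_tx_t=0$ in the free slots and $f_t(x_t)=0$ in the planar slots. This costs $2q+p$, and leaves $a_t=0$ outside the planar slots. There are two cases.

- If $p=0$, then $x_\Gamma\in\mathbb R\kappa_\Gamma$. This is already zero if $\Gamma$ contains a closed slot. Otherwise $q\ge2$, and one more constraint closes the class.
- If $p\ge1$, normalize $v_t$ so that $x_t=a_tv_t$ in the planar slots. The vector $(a_t)\in\mathbb R^p$ determines $x_\Gamma$: if it is zero, then $x_\Gamma$ is a multiple of $\kappa_\Gamma$ that vanishes in some slot. By (23), these vectors form a subspace on which the nondegenerate form $\sum_tf'_t(v_t)a_t^2$ vanishes. Its dimension is at most $p/2$, so at most $p/2$ more constraints close the class.

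In both cases the cost is at most $5/2$ per free slot and $3/2$ per planar slot.

The total cost of a slot thus depends only on its types for the first two users that hear it.

| First type | Second type | Cost at most |
|---|---|---|
| plain | any or none | $2$ |
| linked | any or none | $5/2$ |
| single | single or none | $2$ |
| single | linked | $5/2$ |
| single | plain | $3$ |

The types do not depend on the order of the users. Choose this order uniformly at random. Exchanging the first two users that hear a slot preserves the uniform law, and turns the case of cost 3 into one of cost 2. Every slot therefore has expected cost at most $5/2$, and $\dim\mathcal V\le5T/2$.

For the weighted bound, process user $k$ first. By (22), $\dim\mathcal V_k\le\sum_t\dim\mathcal C_t$. Adding $\dim\mathcal C_t$ to the cost of slot $t$ gives at most $2+2$ if the slot is plain for user $k$, at most $1+3$ if it is aligned, and at most $0+3$ if it is unheard. Hence $\dim\mathcal V_k+\dim\mathcal V\le4T$.

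Dividing both bounds by $2T$ and averaging over the gains gives (4). ∎
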